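# Identification of the Generalized Condorcet Winner for Every Gap Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-dueling bandits, a learner queries sets of $k$ out of $m$ arms and observes only the winner. A generalized Condorcet winner (GCW) is the most likely winner of every set that contains it. For general $k$, the known guarantees for identifying it charge each query set at its smallest gap, even if the GCW is not in the set. We consider instead the whole profile of gaps between the GCW and the other arms. For every profile and all sufficiently small error probabilities, we determine the optimal expected sample complexity up to an absolute constant. One algorithm attains it without knowing the gaps. If no gap exceeds $1/(k-1)$, each arm is charged according to its own gap, and our bounds match up to iterated logarithms for all error probabilities up to $1/4$. Above this threshold, a single easy arm makes all other arms cheaper to discard. A second such threshold lies at $1/2$. Neither effect occurs in dueling bandits.

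## 1 Introduction

In preference-based variants of the multi-armed bandit problem, the learner observes outcomes of competitions instead of numerical rewards. Dueling bandits let two arms compete at a time. Multi-dueling bandits admit query sets $S$ of size $k\ge2$, whose winner is drawn from an unknown distribution $\mathbf P(\cdot|S)$. When no parametric model links these distributions, a natural best arm is the *generalized Condorcet winner* (GCW) [1].

Haddenhorst, Bengs and Hüllermeier [9] studied how many queries are needed to find the GCW with error probability at most $\gamma$. Suppose that in every query set the two largest winning probabilities differ by at least an unknown $h$. Their Dvoretzky–Kiefer–Wolfowitz tournament (DKWT) then succeeds with probability $1-\gamma$ within

$$
O\Big(\frac{m}{kh^2}\ln\frac mk\,\Big(\ln\ln\frac1h+\ln\frac1\gamma\Big)\Big) \tag{1}
$$

queries [9, Thm. 6.2].

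We replace (1) by bounds that depend on the gap of each individual arm. They assume nothing about sets without the GCW, and their coefficient of $\ln(1/\gamma)$ is optimal for every profile of gaps.

The answer is not always a sum of separate costs per arm. An arm with gap $g$ forces the GCW to win with probability at least $g$ in every set containing both. If $g>1/(k-1)$, too little probability remains for the other $k-2$ arms all to be close to the GCW. Keeping such an arm in the query set exposes them, so we call it a *catalyst*.

Section 2 reviews earlier work. Section 3 introduces the notation and summarizes the results. Section 4 treats problems with few candidates, Section 5 gives lower bounds, and Section 6 gives upper bounds. All proofs are in the appendices.

## 2 Related Work

The GCW has been studied for regret minimization [1], fixed-confidence identification [9] and identification with a finite budget [3]. The closest work is [9], whose setting we adopt. Under the Plackett–Luce (PL) model, instance-dependent bounds are given in [6, 16]. They rely on utilities that are common to all query sets.

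For $k=2$, Maiti et al. [13] attain the sum of the winner's inverse squared gaps, up to logarithmic factors. Karnin [10] and Saad, Thuot and Verzelen [15] also exploit duels among the other arms, which our parameters ignore. Both separate the cost of finding evidence from the cost of verifying it, and our Algorithm 4 follows Karnin's explore-then-verify scheme.

Several of our tools come from ordinary best-arm identification. Halving with increasing confidence goes back to [7], and elimination against a reference arm at geometric scales to [11]. From Chen and Li [4] we take two ideas: testing for progress before spending error probability, and interleaving copies of an algorithm to obtain bounds in expectation. Proposition 5.3(i) adapts their $\ln\ln m$ lower bound, using windows for sample counts as in [2, 5]. For ordinary bandits, the exact cost of adapting to unknown gaps was recently determined [2, 17].

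## 3 The GCW Identification Problem

### 3.1 The Notion of a Gap Profile

Fix $2\le k\le m$ and $\gamma\in(0,1/4]$, and put $L:=\ln(1/\gamma)$. A *probability model* $\mathbf P$ assigns a distribution $\mathbf P(\cdot|S)$ on $S$ to every $k$-element subset $S$ of $[m]=\{1,\dots,m\}$. Arm $i$ is a GCW if $\mathbf P(i|S)\ge \mathbf P(j|S)$ whenever $i,j\in S$. We use the following assumptions.

- $(\exists\mathrm{GCW}\wedge\Delta^0)$: a GCW exists and every $\mathbf P(\cdot|S)$ has a unique mode. DKWT requires this.
- $(\exists\mathrm{GCW}^+)$: some arm $i^*$ satisfies $\mathbf P(i^*|S)>\mathbf P(j|S)$ whenever $i^*,j\in S$ and $j\neq i^*$.

The first implies the second. Under the second, the *gap* of an arm $j\ne i^*$ is

$$\min_{S\supseteq\{i^*,j\}}\big(\mathbf P(i^*|S)-\mathbf P(j|S)\big).$$

A *gap profile* is a vector $\mathbf h$ with $0<h_1\le\dots\le h_{m-1}\le1$. We write $PM(\mathbf h)$ for the set of models satisfying $(\exists\mathrm{GCW}^+)$ whose sorted gaps are componentwise at least $\mathbf h$.

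**Table 1: Complexity parameters of a profile**

| Symbol | Definition |
|---|---|
| $\varphi(x)$ | $(kx)^{-2}+(kx)^{-1}$, with $\varphi(0)=\infty$ |
| $\Lambda(x)$ | $\ln\ln(x+16)$, which is at least $1$ |
| $\alpha$ | $\big(h_{m-1}-\frac1{k-1}\big)_+$ |
| $\beta$ | $\big(h_{m-1}-\frac12\big)_+$ |
| $H$ | $\sum_j\varphi(h_j)+h_1^{-2}$ |
| $V$ | $\sum_j\varphi(h_j+\alpha)+(h_1+\beta)^{-2}$ |
| $D$ | $\sum_j\varphi(h_j)\Lambda(m/j)+h_1^{-2}\Lambda(1/h_1)$ |
| $D'$ | $D+m(h_1+\beta)^{-2}\ln(m/h_1)$ |

The function $\varphi$ decreases, and $\varphi(x/\lambda)\le\lambda^2\varphi(x)$ for $\lambda\ge1$. None of $H,V,D,D'$ increases when the gaps increase, and $V\le H\le D$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

If $h_{m-1}\le1/(k-1)$, then $V\asymp H$. Indeed, for $k\ge3$ we have $\alpha=\beta=0$. For $k=2$ we have $\alpha=0$ and $h_1^{-2}\le4\varphi(h_1)$.

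### 3.2 Problem Formulation

An algorithm, which may be randomized, adaptively chooses query sets of size exactly $k$ and observes an independent winner for each. It stops after $T\le\infty$ queries and returns an arm $\hat\imath$.

**Definition 3.1** ([9]). An algorithm *solves* $\mathcal P_k^{m,\gamma}(\mathrm X)$ if it returns a GCW with probability at least $1-\gamma$ on every model satisfying $(\mathrm X)$.

Let $T^*(\mathbf h,\gamma)$ be the infimum of $\sup_{\mathbf P\in PM(\mathbf h)}\mathbb E_{\mathbf P}[T]$ over all solutions to $\mathcal P_k^{m,\gamma}(\exists\mathrm{GCW}^+)$. These solutions may be tuned to $\mathbf h$, but must be correct on the whole class.

### 3.3 Overview of Results

Our main result is that, for every profile,

$$
VL\ \lesssim\ T^*(\mathbf h,\gamma)\ \lesssim\ \min\{HL+D,\ VL+D'\}. \tag{2}
$$

The upper bound is attained by one algorithm whose inputs are $m$, $k$ and $\gamma$.

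**Table 2: Sample complexity bounds on $PM(\mathbf h)$**

| Algorithm is correct under | Type | Bound | Reference |
|---|---|---|---|
| $\exists\mathrm{GCW}\wedge\Delta^0$ | in expectation | $\Omega(VL)$ | Thm. 5.2 |
| $\exists\mathrm{GCW}^+$ | with probability $1-\gamma$ | $O(HL+D)$ | Thm. 6.1 |
| $\exists\mathrm{GCW}^+$ | in expectation | $O(\min\{HL+D,VL+D'\})$ | Thm. 6.3 |

To compare with (1), suppose all gaps are at least $h$. Since $\sum_j\Lambda(m/j)\lesssim m$,

$$
HL+D\lesssim \frac{m}{kh^2}\Big(\frac1k+h\Big)L+\frac{L+\Lambda(1/h)}{h^2}. \tag{3}
$$

So even in this special case, the term that grows with $m$ loses the factors $\ln(m/k)$ and $\ln\ln(1/h)$ and gains the factor $1/k+h$.

## 4 The Case of Few Candidates

### 4.1 One Query Set

A *$t$-block* on $S$ consists of $t$ fresh queries of $S$. Let $N_i$ be the number of wins of arm $i$ in the block. We say that $i$ *beats* $j$ if

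$$N_i-N_j>4\sqrt{N_i+N_j}.$$

**Lemma 4.1.** *Let $p=\mathbf P(\cdot|S)$ and $i,j\in S$.*

*(a) If $p_i\le p_j$, then $i$ beats $j$ with probability at most $0.01$.*

*(b) If $p_i>p_j$ and $t\ge1600(p_i+p_j)/(p_i-p_j)^2$, then $i$ beats $j$ with probability at least $0.99$.*

Most members of any query set have winning probability $O(1/k)$. The GCW beats such an arm with gap $x$ in a block of length $O(k\varphi(x))$. One block serves about $k$ arms at once, which explains the cost $\varphi(x)$ per arm.

### 4.2 At Most $100k$ Candidates

The mode identification procedure of [9, Sec. 4.2] extends to a bounded number of query sets.

**Lemma 4.2.** *There is a procedure $\mathrm{FINAL}(A,\delta)$ with the following property. If $\mathbf P\in PM(\mathbf h)$, $i^*\in A$, $|A|\le100k$ and $\delta\le1/4$, then with probability at least $1-\delta$ it returns $i^*$ within $O\big(h_1^{-2}(\ln(1/\delta)+\Lambda(1/h_1))\big)$ queries.*

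## 5 Lower Bounds for General Gap Profiles

Throughout this section, the algorithm is an arbitrary solution to $\mathcal P_k^{m,\gamma}(\exists\mathrm{GCW}\wedge\Delta^0)$. This includes every solution to $\mathcal P_k^{m,\gamma}(\exists\mathrm{GCW}^+)$.

For $\theta\in[0,1]^m$, put $\theta(S)=\sum_{j\in S}\theta_j$ and $\mathbf P_\theta(j|S)=\theta_j/\theta(S)$. If $\theta(S)=0$, we use the uniform distribution. This is a PL model in which zero weights are allowed.

**Lemma 5.1.** *If $\theta_m=1$ and $\theta_j<1$ for all $j<m$, then*

$$\mathbb E_{\mathbf P_\theta}[T]\ge \frac L6\,G(\theta),\qquad G(\theta):=\sum_{j<m}\frac{\theta_j+1/k}{(1-\theta_j)^2}.$$

The terms $\theta_j/(1-\theta_j)^2$ already appear in [16]. Three choices of $\theta$ yield the following bound.

**Theorem 5.2.** *For every gap profile $\mathbf h$,*

$$\sup_{\mathbf P\in PM(\mathbf h)}\mathbb E_{\mathbf P}[T]\ge \frac{VL}{1200}.$$

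The upper bound in (2) also contains terms that do not depend on $\gamma$. The term $h_1^{-2}\Lambda(1/h_1)$ is unavoidable along a sequence of gaps already for $m=k$; see [8] and [9, Prop. 4.2]. The next result shows that an iterated logarithm of $m$ is needed too, and that finding a catalyst can cost far more than using it.

**Proposition 5.3.**

*(i) If $m\ge k^6$ and $m$ exceeds an absolute constant, there is a model whose own profile satisfies*

$$\mathbb E[T]\gtrsim\Lambda(m)\big(H+h_1^{-2}\Lambda(1/h_1)\big).$$

*(ii) Let $k\ge3$, $m\ge k^2$ and $\mathbf h^\circ=(m^{-1/2},\dots,m^{-1/2},1)$. Then $V\asymp m/k$, but*

$$\sup_{\mathbf P\in PM(\mathbf h^\circ)}\mathbb E_{\mathbf P}[T]\gtrsim m^2/k^2.$$

## 6 Upper Bounds for General Gap Profiles

### 6.1 The Witness Tournament

Sets without the GCW may be exact ties, so we cannot wait for their modes to emerge. Instead, we look for arms that beat most of the remaining candidates. An arm's performance depends on the other members of the query set, so we store each such arm together with its companions.

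Fix a candidate set $A$ with $|A|>100k$ and a block length $t$. A *team* is a nonempty set $U\subseteq A$ with $|U|\le\lfloor k/2\rfloor$. For $O\subseteq A$ with $|O|=\lceil k/2\rceil$, let $S(U,O)$ be a query set containing $U\cup O$, completed by a fixed rule. The sets $U$ and $O$ may overlap.

A *trial* of $U$ draws $O$ uniformly, draws a *target* $j\in O$ uniformly, and runs a $t$-block on $S(U,O)$. An arm $i\in U$ *scores* if it beats the target. Let $\sigma(i,U)$ be the probability of this event. A *witness list* $W$ is a nonempty set of such pairs $(i,U)$, and $\sigma(W)$ is the average of their values $\sigma(i,U)$.

**Algorithm 1: SEARCH$(A,t,\delta)$**

Set $B_1=A$. For $q=1,2,\dots$:

1. Partition $B_q$ into $\lceil |B_q|/\lfloor k/2\rfloor\rceil$ teams. Run $\lceil200\ln(400\cdot2^q/\delta)\rceil$ trials of each, always drawing $O$ from $A$.
2. Let $B_{q+1}$ consist of the arms that scored in at least 90% of their team's trials.
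3. If $B_{q+1}=\emptyset$, return UNSURE. If $|B_{q+1}|>|B_q|/2$, return the arms of $B_{q+1}$, each paired with its current team.

**Algorithm 2: ELIMINATE$(A,t,W,\delta)$**

1. Perform $\lceil50\ln(10/\delta)\rceil$ independent *sweeps*, each as follows.
   - Place $A$ on a cycle in uniformly random order.
   - Cover the cycle by successive windows of $\lceil k/2\rceil$ positions. The last window may wrap around.
   - For each window $O$, draw $(i,U)\in W$ uniformly and run a $t$-block on $S(U,O)$.
   - Mark an arm if the drawn $i$ beats it in the first window that contains it.
2. Return the arms that were marked in less than 20% of the sweeps.

**Algorithm 3: WITNESS TOURNAMENT$(\gamma)$**

1. Set $A=[m]$ and $t=1$.
2. For levels $\ell=1,2,\dots$, as long as $|A|>100k$, put $\delta_\ell=\gamma/(10\ell^2)$ and make attempts $u=1,2,\dots$:
   - Call SEARCH$(A,t,\delta_\ell)$.
   - If it returns a list $W$, test the list. Draw a uniform $(i,U)\in W$ and run a trial of $U$, independently $\lceil50\ln(4u^2/\delta_\ell)\rceil$ times. Accept $W$ if the drawn arm scores in at least 70% of these trials.
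   - If a list was accepted, replace $A$ by ELIMINATE$(A,t,W,\delta_\ell)$ and start the next level, keeping $t$. Otherwise double $t$.
3. Return FINAL$(A,\gamma/2)$.

**Theorem 6.1.** *Algorithm 3 solves $\mathcal P_k^{m,\gamma}(\exists\mathrm{GCW}^+)$. For every profile $\mathbf h$ and every $\mathbf P\in PM(\mathbf h)$, with probability at least $1-\gamma$ it returns $i^*$ within $O(HL+D)$ queries.*

### 6.2 Exploiting Catalysts

Let $k\ge3$. A gap is a minimum over $\binom{m-2}{k-2}$ sets, so checking that an arm is a catalyst would be expensive. Algorithm 4 instead uses a proposed catalyst until it fails once. It builds a cheap plan for discarding all arms but one, and only the execution of this plan depends on the confidence.

**Algorithm 4: CATALYST$(\delta)$**

1. *Guess.* Let $a$ be the output of WITNESS TOURNAMENT$(1/100)$, and set $A=[m]\setminus\{a\}$.
2. *Plan.* Run stages $\tau=1,2,4,\dots$ until $A$ is empty. At the start of a stage, set $R=A$ and let $b$ be the first arm in a fixed list of all $m$ arms. While $R\neq\emptyset$, perform the following iteration.
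   - Choose $O\subseteq R$ of size $\min\{k-2,|R|\}$ and a query set $S\supseteq\{a,b\}\cup O$.
   - For each $t\in\{1,2,4,\dots,\tau\}$, run $\lceil150\ln(30m\tau)\rceil$ $t$-blocks on $S$. Let $J_t$ be the set of arms in $O$ that $a$ beats in at least three quarters of them.
   - The iteration *succeeds* if some $t$ has $J_t=O$ or $|J_t|\ge kt/\tau$. In that case, record $(S,t,J_t)$ for one such $t$ and delete $J_t$ from $R$ and $A$.
   - Otherwise it *fails*. If $b$ is not last in the list, advance $b$. If it is last, *postpone* $O$ by deleting it from $R$ only.
3. *Verify.* For each record $(S,t,J)$, run $\lceil20\ln(100m/\delta)\rceil$ fresh $t$-blocks on $S$. Return $a$ if, for every record, it beats each $j\in J$ in more than half of the blocks. Otherwise return UNSURE.

**Proposition 6.2.** *Let $k\ge3$, $\delta\le1/4$ and $\mathbf P\in PM(\mathbf h)$. Algorithm 4 returns a wrong arm with probability at most $\delta$. With probability at least $0.97$, it returns $i^*$ within $O(V\ln(1/\delta)+D')$ queries.*

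Interleaving copies of Algorithms 3 and 4 gives our main upper bound.

**Theorem 6.3.** *There is a solution $\mathcal A^*$ to $\mathcal P_k^{m,\gamma}(\exists\mathrm{GCW}^+)$, depending only on $m,k,\gamma$, such that for every profile $\mathbf h$ and every $\mathbf P\in PM(\mathbf h)$,*

$$\mathbb E_{\mathbf P}[T]\lesssim\min\{HL+D,\ VL+D'\}.$$

*It also satisfies the guarantee of Theorem 6.1.*

**Corollary 6.4.** *We have*

$$
T^*(\mathbf h,\gamma)\asymp\Bigg[\sum_{j=1}^{m-1}\Big(\frac1{k^2(h_j+\alpha)^2}+\frac1{k(h_j+\alpha)}\Big)+\frac1{(h_1+\beta)^2}\Bigg]\ln\frac1\gamma
$$

*whenever $L\ge D'/V$. If $h_{m-1}\le1/(k-1)$, the condition $L\ge\Lambda(m/h_1)$ suffices. Moreover, if $k\ge3$ and $m\ge k^2\ln m$, then for all $\gamma\le1/4$,*

$$T^*(\mathbf h^\circ,\gamma)\asymp\frac mkL+\frac{m^2}{k^2}.$$

*The algorithm $\mathcal A^*$ attains all these rates.*

If the last entry of $\mathbf h^\circ$ is lowered to $m^{-1/2}$, the coefficient of $L$ becomes of order $m^2/k^2$. One arm therefore changes this coefficient by a factor of order $m/k$.

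**Remark 6.5.** Theorem 5.2 of [9] states a worst-case lower bound of order $mL/(kh^2)$. This cannot hold uniformly in $k$. For $m=k^2$, $h=1/k$ and $\gamma=1/4$ it has order $k^3$, while Theorem 6.3 and (3) give $O(k^2\Lambda(k))$. The last inequality of display (19) in [9] replaces sampling proportions that depend on the model by one weight vector shared by all models, and this step is invalid. The instance-wise part of that theorem is unaffected. We use neither part.

## 7 Conclusion

We determined the optimal coefficient of $\ln(1/\gamma)$ in GCW identification, up to an absolute constant, for all $m$, $k$ and gap profiles. For $k\ge3$ it exhibits two thresholds in the largest gap, at $1/(k-1)$ and $1/2$.

We have not determined the confidence-independent cost for every profile. Below the first threshold, at most an iterated logarithm separates our bounds. Above it, the optimal cost of finding a catalyst remains open in general. Our numerical constants are large and have not been optimized.

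## A Proofs for Section 4

**Proof of Lemma 4.1.** (a) No arm beats itself, so let $i\ne j$. Given $N_i+N_j=n\ge1$, the difference $N_i-N_j$ is a sum of $n$ independent signs with nonpositive mean. By Hoeffding's inequality it exceeds $4\sqrt n$ with probability at most $e^{-8}$. If $n=0$, then $i$ does not beat $j$.

(b) Put $v=t(p_i+p_j)$. The hypothesis gives $v\ge t(p_i-p_j)\ge40\sqrt v$. Both $N_i-N_j$ and $N_i+N_j$ have variance at most $v$. By Chebyshev's inequality, with probability at least $1-2/400$,

$$N_i-N_j\ge20\sqrt v\quad\text{and}\quad N_i+N_j\le v+20\sqrt v\le2v.$$

On this event $i$ beats $j$. ∎

**Proof of Lemma 4.2.** As $\lfloor k/2\rfloor\ge k/3$, we can split $A$ into at most 300 parts of size at most $\lfloor k/2\rfloor$. For every two parts, possibly equal, fix a query set containing both. Every pair of candidates then lies in one of at most $300^2$ sets.

In round $s=1,2,\dots$, query each of these sets $\lceil2\cdot4^s\ln(8\cdot300^2s^2/\delta)\rceil$ times. Delete a candidate if, in a set containing it, another arm's empirical frequency exceeds its own by more than $2^{1-s}$. Stop when at most one candidate remains. Return it, or an arbitrary arm if none remains.

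For the empirical distribution $\hat p$ of $n$ samples from a categorical distribution $p$, the DKW inequality gives $\mathbb P(\|\hat p-p\|_\infty>\varepsilon)\le4e^{-n\varepsilon^2/2}$; see [14] and [9, Lem. D.1]. So with probability at least $1-\sum_s\delta/(2s^2)\ge1-\delta$, all estimates in every round $s$ have error at most $2^{-s}$. On this event $i^*$ is never deleted, and all other candidates are deleted once $2^{-s}<h_1/4$. Summing the costs up to that round proves the bound. ∎

## B Proofs for Section 5

Let $T_S$ count the queries of $S$, and let $\mathrm{kl}$ be the binary relative entropy. For models $\mathbf P,\mathbf Q$ and any event $E$ determined by the transcript,

$$
\sum_S\mathbb E_{\mathbf P}[T_S]\,\mathrm{KL}\big(\mathbf P(\cdot|S),\mathbf Q(\cdot|S)\big)\ge\mathrm{kl}\big(\mathbb P_{\mathbf P}(E),\mathbb P_{\mathbf Q}(E)\big). \tag{4}
$$

This is the change-of-measure inequality of [12, Lem. 1]. In this form it follows from the chain rule and data processing for the possibly infinite transcript, so termination under $\mathbf Q$ is not needed. We also use $\mathrm{kl}(1-\gamma,\gamma)\ge\ln\frac1{2.4\gamma}\ge L/3$; see [12, Eq. (3)].

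**Lemma B.1.** *If $i$ is a GCW of $\mathbf Q$, possibly with ties, then $\mathbb P_{\mathbf Q}(T<\infty,\hat\imath\ne i)\le\gamma$.*

*Proof.* Mix each $\mathbf Q(\cdot|S)$ with weight $\varepsilon$ on one of its modes, choosing $i$ whenever $i\in S$. The new model satisfies $(\exists\mathrm{GCW}\wedge\Delta^0)$ and has $i$ as its only GCW. Under it, $\{T\le n,\hat\imath\ne i\}$ has probability at most $\gamma$. This probability is continuous in $\varepsilon$. Let $\varepsilon\to0$ and then $n\to\infty$. ∎

Below we may assume $\mathbb E[T]<\infty$ on the models for which we seek a lower bound. By Lemma B.1, their GCW is then returned with probability at least $1-\gamma$.

**Proof of Lemma 5.1.** Fix $j<m$. For $S\ni j$ with $\theta(S)>0$, write $p=\mathbf P_\theta(\cdot|S)$ and $\bar p_S=\max_ip_i$. Define $\mathbf Q(\cdot|S)$ by raising $p_j$ to $\bar p_S$ and renormalizing. Leave all other sets unchanged. Then $j$ is a GCW of $\mathbf Q$. On a changed set, the divergence is

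$$
\ln(1+\bar p_S-p_j)-p_j\ln\frac{\bar p_S}{p_j}\le\bar p_S\Big(1-\frac{p_j}{\bar p_S}\Big)^2\le\bar p_S(1-\theta_j)^2.
$$

Here we used $1-1/x\le\ln x\le x-1$ and $p_j/\bar p_S\ge\theta_j$. Applying (4) and Lemma B.1 to $\{T<\infty,\hat\imath=m\}$ gives

$$\sum_{S\ni j,\ \theta(S)>0}\mathbb E[T_S]\,\bar p_S\ge\frac{L}{3(1-\theta_j)^2}.$$

Multiply by $\theta_j+1/k$ and sum over $j<m$. The coefficient of $\mathbb E[T_S]$ is at most $\bar p_S(\theta(S)+1)\le2$, which proves the lemma. ∎

**Proof of Theorem 5.2.** Put $g_j=h_j+\alpha$ and $I=\{j:g_j\le1/(4k)\}$. We bound three parts of $V$ by multiples of $G(\theta)$. Each $\theta$ has $\theta_m=1$ and gives arm $j$ a gap of at least $h_j$.

*Part 1: indices in $I$.* Assume $I\ne\emptyset$, so that $\alpha\le1/(4k)$. Take $\theta_j=(1-2kg_j)_+$ for all $j<m$.

If $\theta_j>0$, the gap of $j$ is at least $(1-\theta_j)/k\ge h_j$. If $\theta_j=0$, every $S\supseteq\{j,m\}$ satisfies

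$$
\theta(S)\le1+(k-2)(1-2k\alpha)\le(k-1)\big(1-(k-1)\alpha\big)\le\frac{k-1}{1+(k-1)\alpha}.
$$

The middle inequality uses $2k(k-2)\ge(k-1)^2$ for $k\ge3$, and $\alpha=0$ for $k=2$. So the gap of $j$ is at least $\frac1{k-1}+\alpha\ge h_{m-1}$.

For $j\in I$ we have $\theta_j\ge1/2$, and hence

$$\frac{\theta_j}{(1-\theta_j)^2}\ge\frac1{8k^2g_j^2}\ge\frac{\varphi(g_j)}{10}.$$

Thus $\sum_{j\in I}\varphi(g_j)\le10\,G(\theta)$.

*Part 2: indices outside $I$.* Put $x=h_{m-1}$ and $\theta_j=(1-x)/(1+(k-1)x)$ for all $j<m$. All gaps equal $x$. We have

$$1-\theta_j=\frac{kx}{1+(k-1)x},\qquad \theta_j+\frac1k\ge\frac{1+(k-1)\theta_j}{k}=\frac1{1+(k-1)x}.$$

It follows that $G(\theta)\ge(m-1)\varphi(x)/2$. For $j\notin I$ we have $x\le\alpha+2/k\le9g_j$, so $\varphi(g_j)\le81\varphi(x)$. Thus $\sum_{j\notin I}\varphi(g_j)\le162\,G(\theta)$.

*Part 3: the last term of $V$.* Put $x=\max\{h_1,2\beta\}$, $\theta_1=(1-x)/(1+x)$, and $\theta_j=0$ for $1<j<m$. Arm 1 has gap $x$, and every other gap is at least $(1+x)/2\ge h_{m-1}$. Moreover,

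$$G(\theta)\ge\frac{1-x^2}{4x^2}+\frac{m-1}k\ge\frac1{4x^2}\ge\frac1{16(h_1+\beta)^2}.$$

One of the constructed vectors therefore has $G(\theta)\ge V/188$. Lemma 5.1 completes the proof. ∎

**Proof of Proposition 5.3(i).** Let $R=\lfloor\frac16\log_2m\rfloor$, $y=(\ln R)/32$ and $Z=\sum_{r=1}^R4^{-r}$. Set $\theta_m=1$. Independently for $j<m$, let $\theta_j=1-2^{-r}$ with probability $4^{-r}/Z$, for $r\in[R]$.

Fix $j$ and all weights other than $\theta_j$. Write $\mathbb P_r$ for the law of the run when $\theta_j=1-2^{-r}$, and $\mathbb P_\infty$ for the law when $\theta_j=1$. Let $X_j$ count the queries containing $j$. Under $\mathbb P_r$, each such query has divergence from $\mathbb P_\infty$ equal to

$$
\ln\Big(1+\frac{1-\theta_j}{\theta(S)}\Big)-\frac{\theta_j}{\theta(S)}\ln\frac1{\theta_j}\le\frac{(1-\theta_j)^2}{\theta(S)}\le\frac{2}{k4^r}.
$$

**Claim.** *For large $R$, at most $R/2$ indices $r$ satisfy $\mathbb E_r[X_j]\le yk4^r$.*

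*Proof of Claim.* Truncate the run just before $X_j$ would exceed $k4^r/16$. The total divergence is then at most $1/8$. Pinsker's inequality and Lemma B.1 give

$$\mathbb P_r(\hat\imath=m,\ X_j\le k4^r/16)\le\gamma+1/4\le1/2.$$

Hence $\mathbb P_r(X_j>k4^r/16)\ge1/4$.

Suppose $\mathbb E_r[X_j]\le yk4^r$. By Markov's inequality, the event

$$E_r=\{k4^r/16<X_j\le8yk4^r\}$$

has $\mathbb P_r(E_r)\ge1/8$. The left side of (4) is at most $2y$. Using $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$, we obtain $\mathbb P_\infty(E_r)\ge e^{-16y}/256=1/(256\sqrt R)$.

Each outcome belongs to at most $1+\log_4(128y)$ of the events $E_r$. So there are only $O(\sqrt R\ln\ln R)$ such indices. ■

By the claim, the prior mean of $\mathbb E[X_j]$ is at least $kRy/(2Z)$. Since $kT\ge\sum_jX_j$, the prior mean of $\mathbb E[T]$ is at least $(m-1)Ry/(2Z)$.

Arm $j$ has gap at least $(1-\theta_j)/k$. The prior mean of $\sum_j\varphi(h_j)$ is therefore at most $2(m-1)R/Z$. Also,

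$$h_1^{-2}\big(1+\Lambda(1/h_1)\big)\lesssim(k2^R)^3\le m.$$

Comparing the prior means gives a model with $\mathbb E[T]\gtrsim y\,(H+h_1^{-2}\Lambda(1/h_1))$. Finally, $y\asymp\Lambda(m)$. ∎

**Proof of Proposition 5.3(ii).** Here $\alpha\ge\beta=1/2$, so $V\asymp m/k$. Put $x=m^{-1/2}$ and $n=\lfloor m^2/(400k^2)\rfloor$, and define the following models.

- $\mathbf Q$ is uniform on every set.
- $\mathbf Q_i$ differs from $\mathbf Q$ only on sets containing $i$. There it gives $i$ probability $(1+(k-1)x)/k$ and each other arm $(1-x)/k$.
- $\mathbf Q_{i,b}$, for $b\ne i$, differs from $\mathbf Q_i$ only on sets containing both $i$ and $b$. There $i$ wins surely.

Then $\mathbf Q_{i,b}\in PM(\mathbf h^\circ)$.

Consider the first $n$ queries under $\mathbf Q$. By averaging, some $i$ occurs in at most $nk/m$ of them in expectation. Averaging again, there is $b\neq i$ such that the event $F$ that one of them contains $\{i,b\}$ has probability at most $nk^2/m^2\le1/400$. By Lemma B.1, applied to an arm other than $i$, the event $E=F\cup\{T\le n,\hat\imath=i\}$ has $\mathbf Q$-probability at most $1/4+1/400$.

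Bounding KL by the chi-square divergence gives, for $S\ni i$,

$$\mathrm{KL}(\mathbf Q(\cdot|S),\mathbf Q_i(\cdot|S))\le kx^2+\frac{x^2}{1-x}\le2kx^2.$$

The total divergence over the first $n$ queries is thus at most $2nk^2/m^2\le1/200$. Pinsker's inequality yields $\mathbb P_{\mathbf Q_i}(E)\le1/3$.

The runs under $\mathbf Q_i$ and $\mathbf Q_{i,b}$ can be coupled to agree until $F$ occurs, so $\mathbb P_{\mathbf Q_{i,b}}(E)\le1/3$ as well. Hence $\mathbb P_{\mathbf Q_{i,b}}(T>n)\ge3/4-1/3$, and $\mathbb E_{\mathbf Q_{i,b}}[T]\ge\frac5{12}(n+1)\gtrsim m^2/k^2$. ∎

## C Proof of Theorem 6.1

Name the arms so that $i^*=m$ and arm $j$ has gap at least $h_j$. Put $t_j=640000\,k\varphi(h_j)$. This sequence is nonincreasing and at least 1. Every call uses fresh samples, so the following lemmas apply conditionally on the past.

**Lemma C.1.** *Let $n=|A|>100k$, $\nu=n/k$, $\mu=\min\{t,k\}$ and $\delta\le1/4$. SEARCH always uses $O\big(t(\nu+\mu/\nu)\ln(1/\delta)\big)$ queries. If $i^*\in A$ and $t\ge t_{\lceil n/100\rceil}$, then with probability at least $1-\delta$ it returns a list $W$ with $\sigma(W)\ge0.8$.*

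*Proof. Cost.* Round $q$ has at most $3\nu2^{1-q}+1$ teams. An arm must win at least once in order to score, so at most $\mu$ arms score in a trial. Hence $|B_2|\le4\nu\mu/0.9$. Every round that does not return halves $|B_q|$, so there are $O(\ln(\nu\mu))$ rounds. The number of blocks is therefore

$$O\Big(\sum_q(\nu2^{-q}+1)\big(q+\ln\tfrac1\delta\big)\Big)=O\Big(\big(\nu+\ln^2(\nu\mu)\big)\ln\tfrac1\delta\Big).$$

If $\mu\le\nu^2$, then $\ln^2(\nu\mu)\lesssim\nu$. Otherwise $\ln^2(\nu\mu)\lesssim\sqrt\mu\le\mu/\nu$.

*The score of $i^*$.* Let $U$ be any team containing $i^*$. The target of a trial is uniform on $A$. It equals $i^*$ or has index below $\lceil n/100\rceil$ with probability at most $0.02$.

Given $O$, write $p=\mathbf P(\cdot|S(U,O))$. At most $k/200$ arms have $p_j>200/k$. The target is one of them with probability at most $0.01$.

For every other target $j$, the difference $g=p_{i^*}-p_j\ge h_j$ satisfies

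$$\frac{p_{i^*}+p_j}{g^2}=\frac1g+\frac{2p_j}{g^2}\le400\,k\varphi(h_j).$$

Lemma 4.1(b) now gives $\sigma(i^*,U)\ge0.97\cdot0.99\ge0.96$.

*Success.* Call an arm *misjudged* in round $q$ if its scoring frequency differs from its scoring probability by more than $0.05$. By Hoeffding's inequality, this has conditional probability at most $\delta2^{-q}/200$. By Markov's inequality, more than $|B_q|/100$ arms are misjudged with probability at most $\delta2^{-q}/2$. This step needs no independence between arms.

So with probability at least $1-\delta$, the arm $i^*$ is never misjudged, and in each round at most 1% of $B_q$ is misjudged. Then $i^*$ stays in every $B_q$, and a list $W$ is returned. Since $|W|>|B_q|/2$, at most 2% of its arms were misjudged in the last round. Hence $\sigma(W)\ge0.98\cdot0.85\ge0.8$. ∎

**Lemma C.2.** *Let $n=|A|>100k$ and $\delta\le1/4$. ELIMINATE uses $O(t(n/k)\ln(1/\delta))$ queries. If $i^*\in A$ and $\sigma(W)\ge0.6$, then with probability at least $1-\delta$ its output contains $i^*$ and has size at most $4n/5$.*

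*Proof.* A sweep has at most $2n/k+1$ windows, which gives the cost.

Given the position of $j$, its first window is a uniform $\lceil k/2\rceil$-subset of $A$ containing $j$. This is also the law of $O$ in a trial with target $j$. So the probabilities $\pi_j$ of being marked in a sweep have average $\sigma(W)\ge0.6$. It follows that at least $3n/7$ arms have $\pi_j\ge0.3$.

By Hoeffding's inequality, each of these arms survives with probability at most $\delta/10$. By Markov's inequality, more than half of them survive with probability at most $\delta/5$. Otherwise at least $3n/14\ge n/5$ arms are removed.

Lemma 4.1(a) gives $\pi_{i^*}\le0.01$, so $i^*$ is removed with probability at most $\delta/10$. ∎

**Proof of Theorem 6.1.** Let $n_\ell$ be the size of $A$ at the start of level $\ell$. Put $\nu_\ell=n_\ell/k$ and $j_\ell=\lceil n_\ell/100\rceil$. If $i^*\in A$ at that time, each of the following events has conditional probability at most $\delta_\ell$.

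- Some test in the level estimates $\sigma(W)$ with error above $0.1$. Hoeffding's inequality gives the bound $\sum_u\delta_\ell/(2u^2)$.
- The first search of the level with $t\ge t_{j_\ell}$ does not return a list with $\sigma(W)\ge0.8$.
- ELIMINATE is called with $\sigma(W)\ge0.6$, but the conclusion of Lemma C.2 fails.

We have $3\sum_\ell\delta_\ell\le\gamma/2$. So with probability at least $1-\gamma$, none of these events occurs and FINAL meets its guarantee. We work on this event.

Every accepted list has $\sigma(W)\ge0.6$, and an attempt with $t\ge t_{j_\ell}$ is accepted. Thus every level ends, retains $i^*$, and satisfies $n_{\ell+1}\le4n_\ell/5$. In particular, the output is $i^*$.

Since $t_{j_\ell}$ is nondecreasing in $\ell$, we have $t\le2t_{j_\ell}$ throughout level $\ell$. The block lengths of its attempts sum to at most $4t_{j_\ell}$. With $L_\ell=\ln(1/\delta_\ell)$, the cost before FINAL is therefore at most a constant times

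$$
\sum_\ell t_{j_\ell}\nu_\ell L_\ell\;+\;t_1\min\{t_1,k\}\sum_\ell\frac{L_\ell}{\nu_\ell}\;+\sum_{\text{attempts}}t\ln u. \tag{5}
$$

From $\ell\le1+\log_{5/4}(m/n_\ell)$ we get $L_\ell\lesssim L+\Lambda(m/n_\ell)$.

*First term.* The function $f(j)=\varphi(h_j)(L+\Lambda(m/j))$ is nonincreasing, and $n_\ell\le5(n_\ell-n_{\ell+1})$. The first term of (5) is thus at most a constant times

$$\sum_\ell n_\ell f(j_\ell)\le5\sum_{n=1}^mf(\lceil n/100\rceil)\le500\sum_{j=1}^{m-1}f(j)\lesssim HL+D.$$

*Second term.* If $h_1\le1/k$, then $t_1\lesssim1/(kh_1^2)$. Otherwise $t_1\lesssim1/h_1$. In both cases $t_1\min\{t_1,k\}\lesssim h_1^{-2}$. Since $\sum_\ell1/\nu_\ell\lesssim1$, the second term is $O\big(h_1^{-2}(L+\Lambda(m/k))\big)$.

If $m/k\le h_1^{-4}$, then $\Lambda(m/k)\lesssim\Lambda(1/h_1)$. Otherwise

$$h_1^{-2}\Lambda(m/k)\le\sqrt{m/k}\,\Lambda(m/k)\lesssim m/k\lesssim H.$$

So this term is also $O(HL+D)$.

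*Third term.* Attempts with $u=1$ contribute nothing. Every other attempt follows a doubling of $t$, and $t$ is never reset. These attempts therefore have distinct block lengths $2^s\le2t_1$, with $u\le s+1$. Their total is $O(t_1\Lambda(t_1))=O(h_1^{-2}\Lambda(1/h_1))$.

Adding the cost from Lemma 4.2 completes the proof. ∎

## D Remaining Proofs for Section 6

**Proof of Proposition 6.2.** Suppose verification is reached with $a\ne i^*$. Then $i^*\in J$ for some record. By Lemma 4.1(a) and Hoeffding's inequality, $a$ beats $i^*$ in more than half of that record's fresh blocks with probability at most $\delta$. This proves the first assertion.

Every planning iteration advances $b$ or shrinks $R$, so a stage has at most $2m$ iterations. Stage $\tau$ thus estimates at most $2m^2\tau$ beating probabilities. Each estimate has error above $1/12$ with conditional probability at most $2/(30m\tau)^2$. Summing over stages, all estimates have error at most $1/12$ with probability at least $0.99$.

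By Theorem 6.1, step 1 returns $a=i^*$ within $O(D)$ queries with probability at least $0.99$. Assume that both events hold. Then each $J_t$ contains every arm of $O$ that $a$ beats with probability at least $0.99$. It contains only arms that $a$ beats with probability at least $2/3$.

Name the arms as in Appendix C, and let $b^*$ be arm $m-1$. Write $p=\mathbf P(\cdot|S)$ for the set of the current iteration. If $b^*\in S$, then $p_a\ge h_{m-1}$. Call $O$ *full* if $|O|=k-2$.

**Claim 1.** *Planning ends by the first stage with $\tau\ge\tau_0:=6400(h_1+\beta)^{-2}$.*

*Proof of Claim 1.* If $b^*\in S$, every $j\in O$ satisfies

$$p_a-p_j\ge\max\{h_1,2p_a-1\}\ge(h_1+\beta)/2.$$

For $\tau\ge\tau_0$, Lemma 4.1(b) gives $J_\tau=O$. No iteration with $b=b^*$ fails in that stage, so nothing is postponed. ■

**Claim 2.** *Suppose an iteration with a full $O$ fails in stage $\tau$, and put $s=\sum_{j\in O}(p_a-p_j)$. Then $\tau<Kk\varphi(s/k)$, where $K=51200$.*

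*Proof of Claim 2.* We have $s\ge(k-2)p_a-(1-p_a)=(k-1)p_a-1$, so $p_a\le2(1+s)/k$.

Order the differences $p_a-p_j$ as $y_1\ge\dots\ge y_{k-2}$. Since $\sum_{r\le k}r^{-1/2}\le2\sqrt k$, some $r$ satisfies $y_r\ge s/(2\sqrt{kr})$. The number $3200p_a/y_r^2$ is at least 1. Let $t$ be the least power of two that is not smaller than it. Then

$$t\le6400\cdot\frac{2(1+s)}k\cdot\frac{4kr}{s^2}=Kr\varphi(s/k).$$

If $\tau\ge Kk\varphi(s/k)$, then $t\le r\tau/k\le\tau$, so this length is examined. By Lemma 4.1(b), $|J_t|\ge r\ge kt/\tau$. The iteration would then succeed. ■

**Claim 3.** *If a full $O$ is postponed in stage $\tau$, at least half of its arms $j$ satisfy $\tau<144Kk\varphi(h_j+\alpha)$.*

*Proof of Claim 3.* Let $x$ be a median of the numbers $h_j$, $j\in O$. Then $s\ge(k-2)x/2\ge kx/6$. By Claim 2, at least half of the arms in $O$ satisfy $\tau<36Kk\varphi(h_j)$.

Postponement occurs only at the end of the list. So an iteration with $b=b^*$ has failed in this stage, possibly the current one. Its group was also full, because $|R|$ does not increase. For that iteration,

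$$s\ge\big((k-1)h_{m-1}-1\big)_+=(k-1)\alpha\ge k\alpha/2.$$

Claim 2 gives $\tau<4Kk\varphi(\alpha)$. It remains to note that $\min\{\varphi(h_j),\varphi(\alpha)\}\le4\varphi(h_j+\alpha)$. ■

**Claim 4.** *The block lengths of all records sum to $O(V)$.*

*Proof of Claim 4.* Let $n_\tau=|A|$ at the start of stage $\tau$. The groups postponed in a stage are disjoint, and at most one is not full. By Claim 3,

$$n_{2\tau}\le k+2\,\big|\{j:\tau<144Kk\varphi(h_j+\alpha)\}\big|.$$

Every record $(S,t,J)$ of stage $\tau$ satisfies $t\le3\tau|J|/k$, unless $J=O$ and $O$ is not full. Such an exceptional record has $t\le\tau$ and ends the stage. By Claim 1, the total length is at most

$$
\sum_{\tau\le2\tau_0}\Big(\frac{3\tau n_\tau}k+\tau\Big)\lesssim\frac mk+\tau_0+\sum_j\varphi(h_j+\alpha)\lesssim V,
$$

where $\tau$ runs over powers of two. The last step uses $\varphi(h_j+\alpha)\ge1/(2k)$. ■

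By Claim 1, planning costs $O(m\tau_0\ln(m\tau_0))=O(D')$ queries. By Claim 4, verification costs $O(V\ln(m/\delta))$. Since $\alpha\ge\beta$ for $k\ge3$, we have $V\lesssim m\tau_0$, and hence $V\ln m\lesssim D'$.

Finally, every recorded arm is beaten with probability at least $2/3$ per block. By Hoeffding's inequality, its verification fails with probability at most $1/(100m)$. The overall success probability is therefore at least $0.97$. ∎

**Proof of Theorem 6.3.** Let $\mathcal B(\delta)$ alternate queries between WITNESS TOURNAMENT$(\delta/2)$ and CATALYST$(\delta/2)$, and return the first arm that either of them outputs. An UNSURE answer only ends the procedure that gives it. For $k=2$, omit CATALYST and recall that $V\asymp H$.

The procedure $\mathcal B(\delta)$ returns a wrong arm with probability at most $\delta$. With probability at least $3/4$, it stops within

$$F(\delta):=C\min\{H\ln(1/\delta)+D,\ V\ln(1/\delta)+D'\}$$

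queries, for an absolute constant $C$.

The algorithm $\mathcal A^*$ runs independent copies $\mathcal B(\gamma2^{-r})$ for $r\ge1$. Copy $r$ is served at the odd multiples of $2^{r-1}$, and the first arm returned by any copy is the output. A wrong arm is returned with probability at most $\sum_r\gamma2^{-r}=\gamma$.

If copy $r$ meets its query bound, then $T\le2^rF(\gamma2^{-r})\lesssim r2^rF(\gamma)$. The probability that none of the first $r-1$ copies meets its bound is at most $4^{1-r}$. Hence

$$\mathbb E[T]\lesssim F(\gamma)\sum_{r\ge1}r2^r4^{1-r}\lesssim F(\gamma).$$

In particular, $\mathcal A^*$ stops almost surely and solves the problem.

For the last assertion, consider the event that the tournament in copy 1 meets the guarantee of Theorem 6.1 and that no other procedure returns a wrong arm. The same union bound shows that this event has probability at least $1-\gamma$. That tournament receives at least every fourth query, so on this event $\mathcal A^*$ returns $i^*$ within $O(HL+D)$ queries. ∎

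**Proof of Corollary 6.4.** Theorems 5.2 and 6.3 give (2), and hence the first assertion. If $h_{m-1}\le1/(k-1)$, use $V\asymp H$ and $D\le H\Lambda(m/h_1)$.

For $\mathbf h^\circ$ we have $V\asymp m/k$ and $D'\lesssim m^2/k^2+m\ln m\lesssim m^2/k^2$. The matching lower bound follows from Theorem 5.2 and Proposition 5.3(ii). ∎
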